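\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage[colorlinks,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\bE{\mathbf{E}}
\def\M{\mathsf{M}}
\def\ud{\mathrm{d}}
\def\ind{\mathbf{1}}

\begin{document}

\title{A Budget Meter and a Fastest Sale\\ for Assets with Downward Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a diffusion absorbed at ruin, one linear inequality decides whether a seller can stochastically dominate a target revenue distribution by choosing the time of sale. We solve this problem for prices that may also jump downwards. The price is any time-homogeneous Hunt process on an interval that is absorbed at zero, has no upward jumps, reaches each higher level with probability strictly between zero and one, and tends to an endpoint. From its exit laws we construct an increasing dual Markov process, and we prove that a target can be dominated if and only if a Gittins-type index of the dual is at most one. For spectrally negative L\'evy risk processes the dual is given by an explicit subordinator. We then show that, among all selling times that dominate a feasible target, a single (possibly randomized) one minimizes the expected time spent in every set of prices, as well as the probability of a total loss. For L\'evy processes that are neither monotone nor compound Poisson, such a fastest sale exists for all feasible targets exactly when there are no upward jumps. Within our class of processes, the linear test is sufficient for all targets and initial prices exactly when the paths are continuous.
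\end{abstract}

\section{Introduction}\label{sec:intro}

We determine which revenue distributions can be secured by selling an asset whose price may crash. In the \textit{distribution builder} of Sharpe, Goldstein and Blythe \cite{SGB00}, an investor names a target law, and a budget meter reports whether she can afford it. Carr and Sturm \cite{CS26} brought this idea to the timing of a sale, and Jin and Sturm \cite{JS26} added the possibility of ruin. In their terminology, a law is \textit{attainable} if it is the law of the price $R$ at a stopping time. It is \textit{super-attainable} if an attainable law dominates it in the first order. Since a seller does not object to receiving more than she asked for, the second property is the one that a budget meter has to test. For a diffusion with scale function $S$, started at $r_0$ and absorbed at zero, \cite[Theorem 3 and Proposition 4]{JS26} show that $\mu$ is super-attainable exactly when
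\begin{equation}\label{eq:linear}
\int S(x)\,\mu(\ud x)\leq S(r_0).
\end{equation}

Defaults and insurance claims, however, typically arrive as jumps, and the standard models of ruin theory are built on downward jumps \cite{AA10,Kyp14}. For these models \eqref{eq:linear} is necessary but not sufficient. A seller who waits for a high price cannot protect a floor by a stop-loss order, because the price may jump through it. Example~\ref{ex:CL} gives a Cram\'er--Lundberg model and a target without default that satisfies \eqref{eq:linear}, although its upper part alone forces a default probability above $12\%$.

The problem of reaching a law \emph{exactly} is the Skorokhod embedding problem, surveyed in \cite{Obl04}. Rost \cite{Ros71} characterized the attainable laws of a transient Markov process by inequalities between potentials. Embeddings for processes with jumps were constructed by Bertoin and Le Jan \cite{BL92}, Ob\l\'oj and Pistorius \cite{OP09}, and D\"oring, Gonon, Pr\"omel and Reichmann \cite{DGPR19}. These results take the embedded law as given. Potentials are in general not monotone in the price, so testing super-attainability with Rost's criterion requires a search over all laws that dominate $\mu$. To our knowledge, that search has not been resolved for risk processes with jumps.

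We address three questions, modeled on those of \cite{JS26}.
\begin{itemize}
\item[\textbf{A.}] Which targets are super-attainable when the price can jump downwards?
\item[\textbf{B.}] Does an infeasible target have a closest super-attainable law?
\item[\textbf{C.}] Among the ways of dominating a feasible target, is there a best one?
\end{itemize}
We work with a time-homogeneous Hunt process that is absorbed at zero, has no upward jumps, reaches each higher level with probability in $(0,1)$, and tends to an endpoint of its state space. No condition is placed on the size or activity of the downward jumps, and none on the target.

Theorem~\ref{thm:main} answers \textbf{Problem A}. We construct an increasing Markov process, the \textit{ladder process} of $R$, and show that the budget meter is the value of an optimal stopping problem for it. Suppose, for instance, that $R$ is a non-monotone spectrally negative L\'evy process with nonnegative mean increments, absorbed at ruin. If $Y$ is its descending ladder height subordinator, then $\mu$ is super-attainable if and only if
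\begin{equation}\label{eq:intro}
\sup_{\vartheta>0}\ \frac{\E\int_0^\vartheta\mu\bigl((Y_t,\infty)\bigr)\,\ud t}{\E\int_0^\vartheta\ind_{\{Y_t<r_0\}}\,\ud t}\leq1,
\end{equation}
where $\vartheta$ runs over the stopping times of $Y$. The left-hand side is an index of the kind introduced by Gittins \cite{Git79}. Condition \eqref{eq:linear} corresponds to the single choice $\vartheta=\infty$. A positive answer to \textbf{Problem B} for extended $f$-divergences follows from the form of the meter.

Theorem~\ref{thm:fast} answers \textbf{Problem C}. For every super-attainable target, one selling time dominates it at the smallest expected cost for \emph{all} nonnegative price-dependent running costs at once. In particular, it has the shortest expected holding period. It also has the smallest probability of a total loss, and no attainable law strictly dominates its revenue law. Simultaneous minimization of additive functionals is known among embeddings of a fixed law \cite{BL92}. Here the minimum is also taken over the law, and this depends on the direction of the jumps. By Theorem~\ref{thm:sharp}, the statement fails for every L\'evy process that has upward jumps and is not compound Poisson.

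Several ingredients of the proofs have precedents. Our selling rules lower a reservation price as the running minimum falls, so they have the form of the reversed Az\'ema--Yor time \cite{AY79} used in \cite{CS26,JS26}. Building them in stages goes back to Chacon and Walsh \cite{CW76} and Meilijson \cite{Mei83}, and randomized thresholds appear in \cite{HHOZ19}. Two-parameter scale functions for Markov processes without upward jumps were studied by Noba \cite{Nob20}. Optimal stopping of a dual process describes Root's embedding \cite{COT19,GOZ21}, where the dual runs backwards in time; ours runs upwards in price. Finally, the existence of a simultaneous minimizer is suggested by the least-element theory of Cottle and Veinott \cite{CV72} for finite systems of linear inequalities.

Section~\ref{sec:embed} constructs the ladder process and solves \textbf{Problem A}. Section~\ref{sec:opt} treats \textbf{Problems B} and \textbf{C}. Section~\ref{sec:ex} makes the results explicit for L\'evy risk processes and for diffusions with a default intensity, and Section~\ref{sec:conc} concludes. Two technical lemmas are proved in the appendix.

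\section{Dominating a measure before ruin}\label{sec:embed}

Let $0<r_0<\rho\leq\infty$, and let $R$ be a time-homogeneous Hunt process on $[0,\rho)$ with infinite lifetime. Thus $R$ is c\`adl\`ag, strong Markov and quasi-left-continuous with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. The state $0$ is absorbing and represents ruin. We write $\P_x$ for the law with initial price $x$, and $\P=\P_{r_0}$. The $\sigma$-field $\mathcal F_0$ carries a uniform random variable $U$ on $(0,1)$ that is independent of $R$. Set
\[
H_y:=\inf\{t\geq0:R_t=y\},\qquad \tau_m:=\inf\{t\geq0:R_t\leq m\},\qquad N_t:=\inf_{s\leq t}R_s .
\]
The following assumption is in force throughout the paper, except in Theorem~\ref{thm:sharp}.

\begin{ass}\label{ass}
For every $x\in(0,\rho)$, the following hold under $\P_x$.
\begin{itemize}
\item[\textup{(a)}] $R$ has no upward jumps.
\item[\textup{(b)}] $0<\P_x(H_y<\infty)<1$ for all $y\in(x,\rho)$.
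\item[\textup{(c)}] $R_\infty:=\lim_{t\to\infty}R_t$ exists and belongs to $\{0,\rho\}$ almost surely.
\end{itemize}
\end{ass}

This covers the ruined diffusions of \cite{JS26} and non-monotone spectrally negative L\'evy processes absorbed at ruin. It also covers exponentials of such L\'evy processes when they drift to $-\infty$. By (a), the infimum defining $N_t$ is attained. By (c), a path crosses each interval only finitely often.

A \textit{selling time} is a stopping time $\tau\leq\infty$ with $R_\tau<\rho$ almost surely, so the asset is kept forever only if it becomes worthless. Suppose that $\tau_0<\infty$ on $\{R_\infty=0\}$, as in \cite{JS26} and for L\'evy risk processes. Then $\tau\wedge\tau_0$ is finite and gives the same revenue as $\tau$.

For a probability measure $\nu$ on $[0,\rho)$, write $\nu(f):=\int f\,\ud\nu$ and $\bar\nu(w):=\nu((w,\rho))$. We write $\nu\succeq\mu$ if $\bar\nu\geq\bar\mu$. A law $\nu$ is \textit{attainable} if $R_\tau\sim\nu$ under $\P$ for a selling time $\tau$. A law $\mu$ is \textit{super-attainable} if $\nu\succeq\mu$ for an attainable $\nu$.

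We use the convention $f(R_\tau):=0$ on $\{\tau=\infty\}$. A Borel function $f:[0,\rho)\to[0,\infty)$ with $f(0)=0$ is called \textit{superharmonic} if $\E_x[f(R_\tau)]\leq f(x)$ for all $x$ and all stopping times $\tau$.

By (a), (b) and the strong Markov property, there is a strictly increasing \textit{scale function} $S$, unique up to a positive factor, with
\[
S(0)=0,\qquad \P_x(H_y<\infty)=\frac{S(x)}{S(y)},\quad 0<x\leq y<\rho .
\]
For $m\in[0,\rho)$ define
\[
h_m(x):=S(m)\,\P_x(H_m<\infty),\qquad V_m(x):=S(x)-h_m(x),
\]
and put $h_\rho:=S$ and $V_\rho:=0$. Note that $h_0=0$ and $V_0=S$. For $m<\rho$ and every stopping time $\tau$, the strong Markov property gives
\begin{equation}\label{eq:last}
\E_x[h_m(R_\tau)]=S(m)\,\P_x\bigl(R_t=m\text{ for some }t\in[\tau,\infty)\bigr).
\end{equation}
Hence $h_m$ is superharmonic, and $\E_x[h_m(R_\tau)]=h_m(x)$ if $\tau\leq H_m$. Since $h_m=S$ on $[0,m]$, Fatou's lemma shows that $S$ is superharmonic as well.

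\begin{lemma}\label{lem:V}
Let $0\leq m<\rho$ and $0<x<\rho$.
\begin{itemize}
\item[\textup{(i)}] $H_y\downarrow0$ as $y\downarrow x$, $\P_x$-almost surely.
\item[\textup{(ii)}] $V_m$ vanishes on $[0,m]$ and is positive, non-decreasing and continuous on $(m,\rho)$. Moreover, $\P_x(H_y<\tau_m)=V_m(x)/V_m(y)$ for $m<x\leq y<\rho$.
\item[\textup{(iii)}] $V_m(x)-V_z(x)=\E_x[V_m(R_{\tau_z})]$ for $m\leq z<\rho$.
\item[\textup{(iv)}] $V_m(x)=S(x)\,\P_x(J>m)$, where $J:=\min\{N_t:R_t=R_0\}\in(0,x]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The time $\tau=\inf\{t:R_t>x\}$ is finite with positive probability, and then $R_\tau=x$ by (a). The strong Markov property at $\tau$ forces $\P_x(\tau=0)=1$.

(ii) For $x>m$ we have $V_m(x)\geq S(x)-S(m)>0$. On $[0,y]$ we have $V_m=h_y-h_m$. Applying \eqref{eq:last} at $H_y\wedge\tau_m$ therefore gives the exit formula, and with it monotonicity. Right-continuity follows from (i). For left-continuity, let $x<y_n\uparrow y$. On $\bigcap_n\{H_{y_n}<\tau_m\}$, the limit of $H_{y_n}$ is finite by (c), and $R$ equals $y$ at that time by quasi-left-continuity. Thus $\P_x(H_{y_n}<\tau_m)\downarrow\P_x(H_y<\tau_m)$.

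(iii) By \eqref{eq:last}, $\E_x[S(R_{\tau_z})]=\E_x[h_z(R_{\tau_z})]=h_z(x)$ and $\E_x[h_m(R_{\tau_z})]=h_m(x)$. Subtract the two identities.

(iv) The minimum is attained because each interval $[z,x]$ is crossed finitely often. It is positive because $0$ is absorbing. For $m<x$, \eqref{eq:last} gives $h_m(x)=\E_x[h_x(R_{\tau_m})]=S(x)\P_x(J\leq m)$. For $m\geq x$ both sides of the claim vanish.
\end{proof}

The functions $h_m$ generate the right-continuous superharmonic functions in the following sense. The proof is in Appendix~\ref{app:approx}.

\begin{lemma}\label{lem:approx}
Let $f$ be superharmonic and right-continuous on $(0,\rho)$. Let $\pi_n\subset(0,\rho)$ be increasing finite sets with dense union. Then there are finite positive measures $\kappa_n$ on $\pi_n$ such that $f_n:=\int h_z\,\kappa_n(\ud z)$ satisfies $f_n\leq f$, $f_n=f$ on $\pi_n$, and $f_n\to f$ pointwise.

Consequently, if two laws satisfy $\eta(h_m)\leq\nu(h_m)$ for all $m\in(0,\rho)$, then $\eta(f)\leq\nu(f)$.
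\end{lemma}

For a diffusion, $V_m$ is a multiple of the call payoff $(S-S(m))^+$, and a call on a call is again a call. With downward jumps it is a mixture of calls. The mixing measures will be the transition probabilities of the ladder process.

\begin{proposition}\label{prop:kernel}
For $m\in[0,\rho]$ and $y\in[0,\rho)$ there is a unique probability measure $K_y(m,\cdot)$ on $[0,\rho]$ such that
\begin{equation}\label{eq:kernel}
\bigl(V_m(x)-V_m(y)\bigr)^+=\int V_z(x)\,K_y(m,\ud z),\qquad x\in[0,\rho).
\end{equation}
It is carried by $[m\vee y,\rho]$ and equals $\delta_m$ if $m\geq y$. If $\chi(x)$ denotes the left-hand side of \eqref{eq:kernel}, then
\begin{equation}\label{eq:inversion}
K_y\bigl(m,[0,z]\bigr)=\lim_{x\downarrow z}\frac{\chi(x)-\E_x[\chi(R_{\tau_z})]}{V_z(x)},\qquad z\in[0,\rho).
\end{equation}
Each $K_y$ is a Borel kernel, and $K_yK_{y'}=K_{y'}$ for $y\leq y'$.
\end{proposition}

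\begin{proof}
\emph{Uniqueness.} Suppose that $\chi=\int V_w\,K(\ud w)$. For $z<x$, Lemma~\ref{lem:V}(iii) gives
\[
\chi(x)-\E_x[\chi(R_{\tau_z})]=\int V_{w\vee z}(x)\,K(\ud w).
\]
The right-hand side lies between $K([0,z])V_z(x)$ and $K([0,x))V_z(x)$. This proves \eqref{eq:inversion}, and hence uniqueness and measurability in $m$.

\emph{Existence.} If $m\geq y$, then $V_m(y)=0$ and $\delta_m$ works. Let $m<y$. Then $\chi$ is continuous, and
\[
f:=S-\chi=\min\{S,\ h_m+V_m(y)\}
\]
is superharmonic, continuous on $(0,\rho)$, and equal to $S$ on $[0,y]$. Apply Lemma~\ref{lem:approx} with $y\in\pi_n$. Evaluating $f_n=f$ at the smallest point of $\pi_n$ shows that $\kappa_n$ has mass one. With $F_n(z):=\kappa_n([0,z))$, Lemma~\ref{lem:V}(iv) yields
\[
S(x)-f_n(x)=\int V_w(x)\,\kappa_n(\ud w)=S(x)\,\E_x[F_n(J)] .
\]
By Helly's theorem, a subsequence of $(F_n)$ converges at every point of $(0,\rho)$ to a non-decreasing function $F$ with values in $[0,1]$. Hence $\chi(x)=S(x)\E_x[F(J)]$.

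We claim that $F$ may be replaced here by its left-continuous version. Put $V_{w-}(x):=S(x)\P_x(J\geq w)=\lim_{v\uparrow w}V_v(x)$, and suppose that $\delta:=F(z)-F(z-)>0$. Since $F-\delta\ind_{[z,\rho)}$ is nonnegative and non-decreasing, $\chi-\delta V_{z-}$ is a positive mixture of functions $V_w$ and $V_{w-}$. It is therefore non-decreasing. As $\chi$ is continuous and $V_{z-}$ vanishes on $[0,z)$, this forces $V_{z-}(z)=0$. By Lemma~\ref{lem:V}(iii),
\[
V_w(x)-V_z(x)\leq V_w(z)\longrightarrow0\qquad\text{as }w\uparrow z .
\]
Thus $\P_x(J=z)=0$ for all $x$. There are only countably many such $z$, so the claim follows.

Let $K$ be the probability measure on $[0,\rho]$ with $K([0,z))=F(z-)$ for $0<z<\rho$. Then $\chi=\int V_w\,K(\ud w)$ by Fubini's theorem. Since $\chi(y)=0$ and $V_w(y)>0$ for $w<y$, the measure $K$ is carried by $[y,\rho]$.

\emph{Composition.} For $y\leq y'$, subtracting \eqref{eq:kernel} at $y'$ from \eqref{eq:kernel} at $x\vee y'$ gives
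\[
\int\bigl(V_z(x)-V_z(y')\bigr)^+K_y(m,\ud z)=\bigl(V_m(x)-V_m(y')\bigr)^+ .
\]
Uniqueness now yields $K_yK_{y'}=K_{y'}$.
\end{proof}

\begin{definition}\label{def:meter}
The \emph{ladder process} is the Markov process $(O_y)_{y\in[0,\rho)}$ with values in $[0,\rho]$ whose transition kernel from index $y$ to index $y'>y$ is $K_{y'}$. We write $\bE_m$ for the expectation given $O_0=m$. A \emph{stopping level} is a stopping time $\zeta$ of the natural filtration of $O$ that takes finitely many values in $[0,\rho)$. Set
\[
V_m^\zeta(x):=V_m(x)-\bE_m\bigl[V_{O_\zeta}(x)\bigr],\qquad S^\zeta:=V_0^\zeta .
\]
For a law $\mu$ on $[0,\rho)$, the \emph{budget meter} and the \emph{value function} are
\[
\M(\mu):=\sup_{\zeta>0}\frac{\mu(S^\zeta)}{S^\zeta(r_0)},\qquad
G_\mu(m):=\sup_{\zeta}\bigl\{\mu(V_m^\zeta)-V_m^\zeta(r_0)\bigr\},\quad m\in[0,\rho).
\]
\end{definition}

If $\zeta$ takes its values among $0=u_0<u_1<\dots<u_l$, then \eqref{eq:kernel} and the Markov property give the telescoping formula
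\begin{equation}\label{eq:tele}
V_m^\zeta(x)=\sum_{j=0}^{l-1}\bE_m\Bigl[V_{O_{u_j}}(x\wedge u_{j+1});\ \zeta>u_j\Bigr].
\end{equation}
So $V_m^\zeta$ is bounded, non-decreasing and left-continuous, and $V_m^\zeta(0)=0$. Either $\zeta=0$ almost surely and $S^\zeta=0$, or $\zeta>0$ almost surely and $S^\zeta(r_0)>0$. Therefore $G_\mu\geq0$, and
\[
\M(\mu)\leq1\iff G_\mu(0)=0 .
\]
The value function restricts every way of dominating $\mu$.

\begin{lemma}\label{lem:weak}
If $\eta$ is attainable and $\eta\succeq\mu$, then $h_m(r_0)-\eta(h_m)\geq G_\mu(m)$ for all $m\in[0,\rho)$.
\end{lemma}

\begin{proof}
The function $h_m+V_m^\zeta=\bE_m[h_{O_\zeta}]$ is superharmonic, and $V_m^\zeta$ is non-decreasing. Hence
\[
\eta(h_m)+\mu(V_m^\zeta)\leq\eta(h_m+V_m^\zeta)\leq h_m(r_0)+V_m^\zeta(r_0).\qedhere
\]
\end{proof}

We next introduce selling rules that achieve equality for all $m$ at once. They are driven by the running minimum, with ties broken by $U$. Call $m\in(0,r_0]$ \textit{sticky} if, with positive $\P$-probability, $N$ equals $m$ on a time interval of positive length. A sticky level is an atom of $N_t$ for some rational $t$, so there are at most countably many. Fix a probability measure $\xi$ on $(0,r_0]$ with full support whose atoms are exactly the sticky levels. Let $\ell:[0,1]\to[0,r_0]$ be its continuous quantile function, and define
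\[
A_t:=\xi\bigl((0,N_t)\bigr)+U\,\xi\bigl(\{N_t\}\bigr),\qquad\text{so that}\qquad N_t=\ell(A_t).
\]
We need two properties of this process.
\begin{itemize}
\item[(A1)] $A$ is non-increasing and almost surely right-continuous.
\item[(A2)] For each fixed $a\in(0,1]$, almost surely $A_t=a$ for at most one $t$.
\end{itemize}
For (A1), let $m$ be sticky. By the strong Markov property at $\tau_m$ and Blumenthal's zero-one law, the process started at $m$ almost surely does not enter $[0,m)$ immediately. By the strong Markov property at the entrance time of $[0,m)$, the process $N$ can then leave $m$ only by a jump. This gives right-continuity. For (A2), if $A=a$ at two times, then $N=\ell(a)$ between them. This is a null event if $\ell(a)$ is not sticky, and it determines the value of $U$ otherwise.

Let $\mathcal B$ be the set of non-decreasing left-continuous functions $b:[0,1]\to[0,\rho]$ with $b(0)=0$. The \textit{reservation rule} of $b\in\mathcal B$ is
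\[
T^b:=\inf\{t\geq0:R_t\geq b(A_t)\}\leq\tau_0 .
\]
If there are no sticky levels, then $T^b$ does not depend on $U$. This is the case for regular diffusions and for L\'evy processes of unbounded variation. The following stability property is proved in Appendix~\ref{app:stable}.

\begin{lemma}\label{lem:stable}
Let $b_n,b\in\mathcal B$, and suppose that $b_n\to b$ at all continuity points of $b$ in $(0,1)$. Then $R_{T^{b_n}}\to R_{T^b}$ in $[0,\rho]$ almost surely, and
\[
\E[h_m(R_{T^b})]\geq\limsup_{n\to\infty}\E[h_m(R_{T^{b_n}})],\qquad m\in[0,\rho).
\]
\end{lemma}

We first treat finitely supported targets. The proof is an algorithm that solves at most one scalar equation per atom. It produces either a selling rule or a violated budget inequality.

\begin{proposition}\label{prop:finite}
Let $\mu$ have finite support and $G_\mu(0)=0$. Then there is $b\in\mathcal B$ such that $T^b$ is a selling time and the law $\nu$ of $R_{T^b}$ satisfies
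\[
\nu\succeq\mu,\qquad \bar\nu\leq\bar\mu\ \text{ on }[r_0,\rho),\qquad h_m(r_0)-\nu(h_m)\leq G_\mu(m)\ \text{ for all }m\in[0,\rho).
\]
\end{proposition}

\begin{proof}
Let $y_1>\dots>y_n>0$ be the positive atoms of $\mu$, and let $p_i:=\mu([y_i,\rho))$. Put $\theta_a:=\inf\{t:A_t\leq a\}$. If $\theta_a<\infty$, then either $\theta_a=0$ or $N$ reaches a new value at $\theta_a$. In both cases $R_{\theta_a}=N_{\theta_a}\leq\ell(a)$.

\medskip\noindent\emph{Step 1: the stages.} We shall choose $1=a_0\geq a_1\geq\dots\geq0$. Given these numbers, set $m_i:=\ell(a_i)$, $T_0:=0$, and
\[
\sigma_i:=\inf\{t\geq T_{i-1}:R_t\geq y_i\},\qquad T_i:=\sigma_i\wedge\theta_{a_i}.
\]
If $T_{i-1}<\theta_{a_{i-1}}$, then $R_{T_{i-1}}\geq y_{i-1}$ and $T_i=T_{i-1}$. Otherwise the seller asks for $y_i$ during $[\theta_{a_{i-1}},\theta_{a_i})$. By induction, $T_i$ is therefore the reservation rule of the function that equals $y_j$ on $(a_j,a_{j-1}]$ for $j\leq i$, and $0$ on $[0,a_i]$. It is finite on $\{R_\infty=\rho\}$, so it is a selling time. The law $\nu_i$ of $R_{T_i}$ has the following properties.
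\begin{itemize}
\item[(F1)] $\nu_i$ has no mass in $(m_i,y_i)$, and it agrees with $\nu_{i-1}$ on $(y_i,\rho)$.
\item[(F2)] $\nu_i(h_m)=\nu_{i-1}(h_m)$ for $y_i\leq m\leq\rho$.
\item[(F3)] $\nu_i(h_m)=h_m(r_0)$ for $m<m_i$.
\end{itemize}
Indeed, $R_{T_i}\geq y_i$ or $R_{T_i}\leq m_i$. Moreover, $R<y_i$ on $[T_{i-1},T_i)$, and by (a) we have $R_{T_i}\leq y_i$ whenever $T_i>T_{i-1}$. This gives (F1). By \eqref{eq:last} it also gives (F2) for $m<\rho$, and the case $m=\rho$ follows because $h_m\uparrow S$. Property (F3) holds because $T_i\leq\theta_{a_i}\leq H_m$ for $m<m_i$.

\medskip\noindent\emph{Step 2: the choice of $a_i$.} On the event $E_i:=\{T_{i-1}<\sigma_i<\infty\}$ we have $R_{\sigma_i}=y_i>N_{\sigma_i}$ and $0<A_{\sigma_i}\leq a_{i-1}$. In particular, $\sigma_i$ differs from every $\theta_a$ there. Hence $\nu_i([y_i,\rho))=P_i(a_i)$, where
\[
P_i(a):=\nu_{i-1}\bigl([y_i,\rho)\bigr)+\P\bigl(E_i\cap\{A_{\sigma_i}>a\}\bigr).
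\]
On $E_i$ the process $A$ is constant just after $\sigma_i$. So $A_{\sigma_i}$ has no atoms on $E_i$ by (A2), and $P_i$ is continuous. We distinguish three cases.
\begin{itemize}
\item If $P_i(a_{i-1})\geq p_i$, set $a_i:=a_{i-1}$. Then $T_i=T_{i-1}$, and we call the stage \textit{idle}.
\item If $P_i(a_{i-1})<p_i\leq P_i(0)$, choose $a_i<a_{i-1}$ with $P_i(a_i)=p_i$.
\item If $P_i(0)<p_i$, set $a_i:=0$ and terminate. We say that the stage \textit{fails}.
\end{itemize}
Let $k\leq n$ be the last stage performed, and put $\nu:=\nu_k$. If no stage fails, then $\nu\succeq\mu$ by (F1).

\medskip\noindent\emph{Step 3: complementarity.} Let $C$ be the union of the intervals $[m_i,y_i)$ over the stages $i\leq k$ that are not idle. By (F2), $\nu(S)=S(r_0)$. Hence
\[
g(m):=h_m(r_0)-\nu(h_m)=\nu(V_m)-V_m(r_0),\qquad m\in[0,\rho].
\]
If $m\notin C$, then every stage is idle or is covered by (F2) or (F3). By induction on the stage,
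\begin{equation}\label{eq:comp1}
g=0\quad\text{on }[0,\rho]\setminus C .
\end{equation}

Now let $w\in C$, and let $i$ be the last non-idle stage with $w\in[m_i,y_i)$. Suppose that $i<k$ and $w<y_{i+1}$. By (F1), $\nu_i([y_{i+1},\rho))=p_i<p_{i+1}$. So stage $i+1$ is not idle and $w\in[m_{i+1},y_{i+1})$, which contradicts the choice of $i$. Hence $i=k$ or $y_{i+1}\leq w$, and (F1) gives
\begin{equation}\label{eq:comp2}
\bar\nu(w)=\bar\nu_i(w)=P_i(a_i)\leq p_i\leq\bar\mu(w),\qquad w\in C .
\end{equation}
If stage $k$ fails, then $[0,y_k)\subseteq C$, and $\bar\nu<\bar\mu$ on this interval.

For $w\geq r_0$ outside $C$, \eqref{eq:comp1} reads $\nu(V_w)=0$, so that $\bar\nu(w)=0$. Together with \eqref{eq:comp2}, this shows that $\bar\nu\leq\bar\mu$ on $[r_0,\rho)$.

\medskip\noindent\emph{Step 4: the matching stopping level.} Let $u_1<\dots<u_l$ be the right endpoints of the connected components of $C$, let $u_0:=0$, and define
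\[
\zeta:=\min\{u_j:O_{u_j}\notin C\}.
\]
This is well defined because $O_{u_l}\geq u_l$. On $\{\zeta>u_j\}$, the point $z=O_{u_j}\geq u_j$ belongs to $C$. So either $z\geq u_{j+1}$ or $[z,u_{j+1})\subseteq C$. By \eqref{eq:tele}, the measure $\lambda_m$ defined by $\lambda_m([0,x))=V_m^\zeta(x)$ is carried by $C$.

By \eqref{eq:comp1}, we have $\nu(V_m^\zeta)-V_m^\zeta(r_0)=g(m)-\bE_m[g(O_\zeta)]=g(m)$. With Fubini's theorem and \eqref{eq:comp2}, we obtain
\begin{equation}\label{eq:strong}
G_\mu(m)\geq\mu(V_m^\zeta)-V_m^\zeta(r_0)=g(m)+\int_C(\bar\mu-\bar\nu)\,\ud\lambda_m\geq g(m).
\end{equation}
If stage $k$ fails, then $0\in C$, so $\lambda_0([0,y_k))\geq S(y_k\wedge u_1)>0$. The integral in \eqref{eq:strong} is then positive for $m=0$. This gives $G_\mu(0)>g(0)=0$, contrary to the hypothesis. So no stage fails, and $T_n$ has all the stated properties.
\end{proof}

We can now solve \textbf{Problem A}.

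\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, a probability measure $\mu$ on $[0,\rho)$ is super-attainable if and only if $\M(\mu)\leq1$. In that case there is a reservation rule $T=T^b$ that is a selling time and whose revenue law $\widehat\mu$ satisfies $\widehat\mu\succeq\mu$ and
\begin{equation}\label{eq:tight}
h_m(r_0)-\widehat\mu(h_m)=G_\mu(m),\qquad m\in[0,\rho).
\end{equation}
\end{theorem}

\begin{proof}
The only if part is Lemma~\ref{lem:weak} with $m=0$.

For the if part, suppose that $G_\mu(0)=0$. Rounding down to finer and finer finite grids containing $0$ gives finitely supported laws $\mu_n\preceq\mu$ that converge weakly to $\mu$. Since each $V_m^\zeta$ is non-decreasing, $0\leq G_{\mu_n}\leq G_\mu$. Let $b_n$ and $\nu_n$ be given by Proposition~\ref{prop:finite} for $\mu_n$. By Helly's theorem, we may assume that $b_n$ converges to some $b\in\mathcal B$ at its continuity points in $(0,1)$.

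By Lemma~\ref{lem:stable}, $\nu_n$ converges weakly on $[0,\rho]$ to the law $\widehat\mu$ of $R_{T^b}$. As $\bar\nu_n\leq\bar\mu$ on $[r_0,\rho)$, the limit has no mass at $\rho$, so $T^b$ is a selling time. Stochastic dominance passes to weak limits, so $\widehat\mu\succeq\mu$. Finally, Lemma~\ref{lem:stable} gives
\[
h_m(r_0)-\widehat\mu(h_m)\leq\liminf_{n\to\infty}G_{\mu_n}(m)\leq G_\mu(m),
\]
and Lemma~\ref{lem:weak} gives the opposite inequality.
\end{proof}

\begin{remark}\label{rem:meter}
A constant level $\zeta=y$ gives $S^\zeta=S\wedge S(y)$. Letting $y\downarrow0$ and $y\uparrow\rho$, we find
\[
\M(\mu)\geq\M_0(\mu):=\max\bigl\{\bar\mu(0),\ \mu(S)/S(r_0)\bigr\}.
\]
The meter is positively homogeneous in $\bar\mu$. If $0<\M(\mu)<\infty$, then $\bar\mu/\M(\mu)$ is therefore the tail of a probability measure whose meter reads one. By Theorem~\ref{thm:main}, $1/\M(\mu)$ is the largest $\alpha$ such that some selling time satisfies $\P(R_\tau>w)\geq\alpha\bar\mu(w)$ for all $w\in[0,\rho)$. It follows that, for every $\mu$,
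\begin{equation}\label{eq:alltests}
\M(\mu)=\sup\bigl\{\mu(\varphi)/\varphi(r_0):\ \varphi\not\equiv0\text{ non-decreasing and superharmonic}\bigr\}.
\end{equation}
Thus the stopped scale functions $S^\zeta$ do the work of all monotone test functions.
\end{remark}

The next result recovers the criterion of \cite{JS26} and shows that it does not survive any jumps.

\begin{proposition}\label{prop:rigid}
Under Assumption~\ref{ass}, condition \eqref{eq:linear} implies super-attainability for every initial price $r_0$ and every target $\mu$ if and only if $R$ has continuous paths under every $\P_x$.
\end{proposition}

\begin{proof}
For $0<m<x<y<\rho$, the time $H_y\wedge\tau_m$ is finite under $\P_x$, and $S$ has mean $S(x)$ at that time. Therefore
\begin{equation}\label{eq:exit}
\frac{V_m(x)}{V_m(y)}=\P_x(H_y<\tau_m)\geq\frac{S(x)-S(m)}{S(y)-S(m)},
\end{equation}
with equality if and only if $\P_x(\tau_m<H_y,\ R_{\tau_m}<m)=0$.

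If the paths are continuous, each $V_m$ is thus a multiple of $(S-S(m))^+$. Each $S^\zeta$ is then a non-decreasing concave function of $S$. By Jensen's inequality, \eqref{eq:linear} implies $\M(\mu)\leq1$.

Suppose instead that jumps occur with positive probability. Applying the Markov property at rational times, we find $m<x<y$ for which \eqref{eq:exit} is strict. Let $p$ be its right-hand side, and take $r_0=x$ and $\mu=p\delta_y+(1-p)\delta_m$. Then $\mu(S)=S(r_0)$. Since $S$ is superharmonic and strictly increasing, an attainable $\nu\succeq\mu$ would have to equal $\mu$. But $\mu(V_m)=pV_m(y)<V_m(r_0)$, that is, $\mu(h_m)>h_m(r_0)$. So $\mu$ is not attainable, and hence not super-attainable.
\end{proof}

\section{Optimality among dominating measures}\label{sec:opt}

\subsection{The fastest sale}

A feasible target is usually dominated by many attainable laws. In \cite{JS26}, an undominated one is selected by minimizing an $f$-divergence. The outcome depends on $f$, and the minimum need not be attained. The rule of Theorem~\ref{thm:main} gives an answer to \textbf{Problem C} that always exists and involves no choice of a divergence.

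\begin{theorem}\label{thm:fast}
Let Assumption~\ref{ass} hold, let $\mu$ be super-attainable, and let $T$ and $\widehat\mu$ be as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[\textup{(i)}] Let $\tau$ be any selling time whose revenue law dominates $\mu$. Then
\[
\E\int_0^Tk(R_t)\,\ud t\leq\E\int_0^\tau k(R_t)\,\ud t\qquad\text{for every Borel function }k\geq0,
\]
and $\P(R_T=0)\leq\P(R_\tau=0)$. In particular, $\E[T]\leq\E[\tau]$.
\item[\textup{(ii)}] $\widehat\mu(S)=S(r_0)$, and no attainable law other than $\widehat\mu$ dominates $\widehat\mu$.
\item[\textup{(iii)}] $\widehat\mu$ is the only law that satisfies \eqref{eq:tight}.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\eta$ be the law of $R_\tau$. By Lemma~\ref{lem:weak} and \eqref{eq:tight}, $\eta(h_m)\leq\widehat\mu(h_m)$ for all $m<\rho$. By Lemma~\ref{lem:approx},
\begin{equation}\label{eq:least}
\eta(f)\leq\widehat\mu(f)\quad\text{for all superharmonic $f$ that are right-continuous on }(0,\rho).
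\end{equation}
The choice $f=\ind_{(0,\rho)}$ gives the statement about total loss.

For the running costs we may assume that $k(0)=0$, since $T\leq\tau_0$. Suppose first that the potential $f(x):=\E_x\int_0^\infty k(R_t)\,\ud t$ is bounded. It is superharmonic. For $0<x<y<\rho$,
\[
f(x)=\E_x\int_0^{H_y}k(R_t)\,\ud t+\frac{S(x)}{S(y)}f(y),
\]
so $f$ is right-continuous on $(0,\rho)$ by Lemma~\ref{lem:V}. The expected cost of $\tau$ is $f(r_0)-\eta(f)$, and that of $T$ is $f(r_0)-\widehat\mu(f)$. The claim follows from \eqref{eq:least}.

For general $k$, it suffices to find a function $k_0$ that is positive on $(0,\rho)$ and has bounded potential, because then $k\wedge nk_0\uparrow k$. Let $I_n\uparrow(0,\rho)$ be open intervals with compact closure in $(0,\rho)$. Let $L_n:=\sup\{t:R_t\in I_n\}$, with $\sup\emptyset:=0$; this is finite by (c). The function $k_n(x):=\E_x[e^{-L_n};L_n>0]$ is positive on $I_n$, and its potential is $\E_x\int_0^{L_n}e^{t-L_n}\,\ud t\leq1$. So $k_0:=\sum_{n\geq1}2^{-n}k_n$ will do.

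(ii) We have $\mu(S)\leq\widehat\mu(S)\leq S(r_0)$. For $m\geq r_0$, \eqref{eq:tight} and $0\leq V_m^\zeta\leq V_m$ give
\[
S(r_0)-\widehat\mu(S)\leq G_\mu(m)\leq\mu(V_m)\leq\int_{(m,\rho)}S\,\ud\mu .
\]
The right-hand side tends to zero as $m\uparrow\rho$. A law that strictly dominates $\widehat\mu$ therefore has scaled mean above $S(r_0)$ and is not attainable.

(iii) By Lemma~\ref{lem:approx}, two laws satisfying \eqref{eq:tight} give the same integral to $S\wedge c$ for every $c>0$. Since $S$ is strictly increasing, they coincide.
\end{proof}

\begin{remark}
Consider a seller who maximizes a functional of the revenue law that is monotone under $\succeq$, less an expected nonnegative running cost. Applying Theorem~\ref{thm:fast} to the revenue law of an arbitrary selling time shows that she loses nothing by using only reservation rules. This includes preferences with probability distortion. For diffusions, reductions of this kind were obtained in \cite{XZ13,HHZ18}.
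\end{remark}

\subsection{Upward jumps}

The absence of upward jumps is essential for Theorem~\ref{thm:fast}. Below, a compound Poisson process is understood to have no drift.

\begin{theorem}\label{thm:sharp}
Let $X$ be a L\'evy process that is neither monotone nor compound Poisson. Let $r_0>0$, and let $R$ equal $r_0+X$ until this process enters $(-\infty,0]$, and $0$ from then on. The following are equivalent.
\begin{itemize}
\item[\textup{(i)}] For every super-attainable $\mu$, one selling time minimizes $\E\int_0^\tau k(R_t)\,\ud t$ for all Borel $k\geq0$ simultaneously, among the selling times whose revenue law dominates $\mu$.
\item[\textup{(ii)}] $X$ has no upward jumps.
\end{itemize}
\end{theorem}

\begin{proof}
If (ii) holds, then so does Assumption~\ref{ass} (see Section~\ref{sec:ex}), and Theorem~\ref{thm:fast} gives (i).

Conversely, let $d>0$ belong to the support of the L\'evy measure, and put $\delta:=(r_0\wedge d)/4$. Since $X$ is not compound Poisson, it leaves $0$ immediately. So for some $t>0$ the event $\{X_t\neq0,\ \sup_{s\leq t}|X_s|<\delta\}$ has positive probability. Choose $u\neq0$ in the support of $X_t$ on this event; then $|u|\leq\delta$. Let $I$ and $I'$ be the open intervals of radius $|u|/4$ around $r_0+d$ and $r_0+d+u$, respectively, and put $y:=r_0+3d/2$. Let $E$ be the event that $R$ reaches $[y,\infty)$ without first visiting $I$, and define $E'$ likewise with $I'$.

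By the L\'evy--It\^o decomposition, with positive probability $X$ begins with two jumps of size arbitrarily close to $d$ and otherwise moves arbitrarily little in the meantime. This gives $\P(E'\setminus E)>0$. The same behavior after an initial move to a point close to $u$ gives $\P(E\setminus E')>0$. Hence
\[
p:=\min\{\P(E),\P(E')\}>\P(E\cap E').
\]

Let $\mu:=p\delta_y+(1-p)\delta_0$. Selling at the entrance time of $\{0\}\cup I\cup[y,\infty)$ dominates $\mu$ and spends no time in $I$. The same holds with $I'$ in place of $I$. A selling time $\tau$ as in (i) would therefore spend no time in $I\cup I'$. By right-continuity, $R$ would avoid both intervals on $[0,\tau)$. This gives $\P(R_\tau\geq y)\leq\P(E\cap E')<p$, a contradiction.
\end{proof}

\subsection{The closest super-attainable measure}

Let $f\geq0$ be a finite convex function on $(0,\infty)$ with $f(1)=0$. Put $f(0):=f(0+)$ and $f'(\infty):=\lim_{x\to\infty}f(x)/x$. If $\nu=\nu^{ac}+\nu^\perp$ is the Lebesgue decomposition of $\nu$ with respect to $\mu$, the extended $f$-divergence is
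\[
D_f(\nu\,\Vert\,\mu):=\int f\Bigl(\frac{\ud\nu^{ac}}{\ud\mu}\Bigr)\ud\mu+f'(\infty)\,\Vert\nu^\perp\Vert .
\]
With Theorem~\ref{thm:main} in hand, the compactness argument of \cite[Section 3]{JS26} answers \textbf{Problem B}.

\begin{corollary}\label{cor:B}
Under Assumption~\ref{ass}, the super-attainable laws form a convex set. For every law $\mu$ on $[0,\rho)$, the divergence $D_f(\cdot\,\Vert\,\mu)$ attains its (possibly infinite) infimum on this set.
\end{corollary}

\begin{proof}
The set is described by the linear inequalities $\nu(S^\zeta)\leq S^\zeta(r_0)$, so it is convex. Extend each $S^\zeta$ to $\rho$ by continuity. It is then bounded and lower semicontinuous on $[0,\rho]$. Hence the same inequalities define a nonempty weakly compact set of laws on $[0,\rho]$. The divergence is weakly lower semicontinuous \cite[Section 2]{LMS18}, so it has a minimizer there. Moving the mass at $\rho$ to $0$ preserves the inequalities. It does not increase the divergence, because $f(x+h)\leq f(x)+f'(\infty)h$ for $x,h\geq0$.
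\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{L\'evy risk processes}
Let $X$ be a spectrally negative L\'evy process with non-monotone paths. Denote its Laplace exponent by $\psi(s)=\log\E[e^{sX_1}]$, its Gaussian coefficient by $\sigma^2$, and the rate of its jumps below $-u$ by $\bar\Pi(u)$. Let $R=r_0+X$ be sent to $0$ when it enters $(-\infty,0]$ or when an independent default occurs at rate $q\geq0$. Here $\rho=\infty$.

Let $\Phi\geq0$ be the largest root of $\psi(s)=q$. Let $W$ be the function that vanishes on $(-\infty,0]$, is continuous on $(0,\infty)$, and has Laplace transform $1/(\psi(s)-q)$ for $s>\Phi$. We use the following standard facts \cite[Chapter 8]{Kyp14}.
\begin{itemize}
\item $W$ is positive and strictly increasing on $(0,\infty)$, and $W(y)/W(y-m)\to e^{\Phi m}$ as $y\to\infty$.
\item $\P_x(H_y<\tau_m)=W(x-m)/W(y-m)$ for $0\leq m<x\leq y$.
\item Under $\P_x$, the expected occupation measure of $R$ on $(0,\infty)$ has density $m\mapsto e^{-\Phi m}W(x)-W(x-m)$.
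\end{itemize}
The process is either ruined in finite time or tends to infinity. Thus Assumption~\ref{ass} holds, with $S=W$.

An integration by parts in the L\'evy--Khintchine formula gives, for $s>0$,
\[
\phi(s):=\frac{\psi(s+\Phi)-q}{s+\Phi}=\phi(0+)+\frac{\sigma^2}{2}s+\int_0^\infty(1-e^{-su})\,e^{-\Phi u}\bigl(q+\bar\Pi(u)\bigr)\ud u,
\]
with $\phi(0+)\geq0$. So $\phi$ is the Laplace exponent of a possibly killed subordinator $Y$. We set $Y=\infty$ after killing and at time infinity, and integrands vanish when $Y=\infty$. If $q=0$ and $\E[X_1]\geq0$, then $\Phi=0$ and $Y$ is the descending ladder height process. In that case the next result is \eqref{eq:intro}.

\begin{theorem}\label{thm:levy}
For the L\'evy risk process above and every law $\mu$ on $[0,\infty)$,
\[
\M(\mu)=\sup_{\vartheta>0}\frac{\E\int_0^\vartheta e^{\Phi Y_t}\,\bar\mu(Y_t)\,\ud t}{\E\int_0^\vartheta e^{\Phi Y_t}\,\ind_{\{Y_t<r_0\}}\,\ud t},
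\]
where $\vartheta$ runs over the stopping times of $Y$. Hence $\mu$ is super-attainable if and only if $\gamma(0)=0$, where
\[
\gamma(m):=\sup_{\vartheta\geq0}\E\int_0^\vartheta e^{\Phi Y_t}\Bigl(\bar\mu(m+Y_t)-\ind_{\{m+Y_t<r_0\}}\Bigr)\ud t .
\]
In that case the fastest sale $T$ and its revenue law $\widehat\mu$ satisfy, for all $m\geq0$ and all Borel $k\geq0$,
\[
\int W(x-m)\,\widehat\mu(\ud x)=W(r_0-m)+\gamma(m),\qquad
\E\int_0^Tk(R_t)\,\ud t=\int_0^\infty k(z)\gamma(z)\,\ud z .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:V}(ii), $V_m(x)=W(x-m)V_m(y)/W(y-m)$ for all large $y$. Moreover, $V_m(y)/W(y)\to1$ as $y\to\infty$. If $W$ is unbounded, this holds because $h_m$ is bounded. If $W$ is bounded, it holds because $\P_y(\tau_m<\infty)=1-W(y-m)/W(\infty)\to0$. Therefore
\[
V_m(x)=e^{\Phi m}W(x-m)=\E\int_0^\infty e^{\Phi(m+Y_t)}\ind_{\{m+Y_t<x\}}\,\ud t .
\]
For the second equality it suffices to take $m=0$. Both sides are then left-continuous in $x$ and have Laplace transform $1/(s\,\phi(s-\Phi))$.

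For a stopping time $\vartheta$ of $Y$, the strong Markov property gives
\begin{equation}\label{eq:stoppedW}
V_m(x)-\E\bigl[V_{m+Y_\vartheta}(x)\bigr]=\E\int_0^\vartheta e^{\Phi(m+Y_t)}\ind_{\{m+Y_t<x\}}\,\ud t .
\end{equation}
For $\vartheta_y:=\inf\{t:m+Y_t\geq y\}$ the right-hand side is $V_m(x\wedge y)$. By Proposition~\ref{prop:kernel}, the ladder process is thus $O_y=m+Y_{\vartheta_y}$. Every $V_m^\zeta$ is of the form \eqref{eq:stoppedW}, with $\vartheta=\vartheta_\zeta$.

Conversely, for any $\vartheta$ the function \eqref{eq:stoppedW} is non-decreasing in $x$, and its sum with $h_m$ is the superharmonic function $\E[h_{m+Y_\vartheta}]$. With $m=0$ and \eqref{eq:alltests}, this proves the formula for $\M(\mu)$. These two properties are also all that the proof of Lemma~\ref{lem:weak} uses. So for super-attainable $\mu$,
\[
G_\mu(m)\leq e^{\Phi m}\gamma(m)\leq h_m(r_0)-\widehat\mu(h_m)=G_\mu(m).
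\]
Since $\widehat\mu(S)=S(r_0)$, this is the formula for $\widehat\mu$. The occupation density of $R$ under $\P_x$ is $e^{-\Phi m}h_m(x)$. By the strong Markov property, the occupation density up to $T$ is therefore $e^{-\Phi m}\bigl(h_m(r_0)-\widehat\mu(h_m)\bigr)=\gamma(m)$.
\end{proof}

\paragraph{The Cram\'er--Lundberg model}
Suppose that $X_t$ equals $ct$ minus a compound Poisson process of claims, and that $\mu(W)<\infty$. Then $\phi(\infty)=c$. So $Y$ waits an exponential time of rate $c$ and then jumps according to the possibly defective density $e^{-\Phi u}(q+\bar\Pi(u))/c$. The Bellman equation for $\gamma$ is
\begin{equation}\label{eq:bellman}
c\,\gamma(m)=\biggl(\bar\mu(m)-\ind_{\{m<r_0\}}+\int_0^\infty\gamma(m+u)\bigl(q+\bar\Pi(u)\bigr)\ud u\biggr)^+ .
\end{equation}
Its $n$-th iterate, started from zero, is the value of stopping no later than the $n$-th jump. The iterates increase to $\gamma$ by dominated convergence. Thus a single renewal equation with a positive part decides feasibility and gives the shortest expected holding period.

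\begin{example}\label{ex:CL}
Take $c=1$, $q=0$, $\bar\Pi(u)=e^{-u}$ and $r_0=2$, so that $W(x)=1+x$ for $x>0$. Consider the target
\[
\mu=p\,\delta_4+(1-p-d)\,\delta_1+d\,\delta_0 .
\]
Condition \eqref{eq:linear} reads $d\geq(3p-1)/2$. By \eqref{eq:bellman}, the function $\Gamma(m):=\int_0^\infty\gamma(m+u)e^{-u}\,\ud u$ solves
\[
\Gamma'(m)=\min\bigl\{\Gamma(m),\ \ind_{\{m<2\}}-\bar\mu(m)\bigr\},\qquad\Gamma(4)=0 .
\]
The condition $\gamma(0)=0$ means $\Gamma(0)\leq d$, which is equivalent to $\Gamma(1)\leq2d$. Starting from $\Gamma(2)=2p$ and solving on $[1,2]$, we find that $\mu$ is super-attainable if and only if
\[
d\geq\begin{cases}
p/e, & p\leq\frac13,\\[3pt]
\frac{1-p}{2}\exp\bigl(\frac{4p-2}{1-p}\bigr), & \frac13\leq p\leq\frac12,\\[3pt]
\frac{3p-1}{2}, & p\geq\frac12 .
\end{cases}
\]
The target $\frac13\delta_4+\frac23\delta_1$ satisfies \eqref{eq:linear}. Yet $p=\frac13$ requires $d\geq1/(3e)\approx0.123$. Indeed, $d$ is here the probability of ending below the floor $1$, an outcome that the target counts as default. The middle part of the boundary is curved, so no finite set of linear inequalities describes the super-attainable laws in this model.
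\end{example}

\paragraph{Diffusions with a default intensity}
Let $R$ be a diffusion as in \cite{JS26}, with continuous coefficients $a$ and $\sigma>0$, that in addition jumps to $0$ at a continuous rate $q(R_t)\geq0$. By Lemma~\ref{lem:V}(ii), $V_m$ solves
\[
\mathcal LV_m:=\tfrac12\sigma^2V_m''+aV_m'-qV_m=0\quad\text{on }(m,\rho),\qquad V_m(m+)=0 .
\]
For $m<y$, the function $\chi=V_m-V_m(y)$ solves $\mathcal L\chi=qV_m(y)$ on $(y,\rho)$. Variation of constants and \eqref{eq:inversion} give, on $[y,\rho)$,
\[
K_y(m,\ud z)=\frac{V_m'(y)}{V_y'(y+)}\,\delta_y(\ud z)+\frac{2q(z)V_m(y)}{\sigma^2(z)V_z'(z+)}\,\ud z .
\]
Without default intensity, the ladder process passes through every level until it is killed. The intensity makes it skip levels, and stopping it becomes a genuinely stochastic problem.

\paragraph{The largest effect of jumps}
A non-decreasing superharmonic function satisfies $\varphi(x)\leq\varphi(r_0)\max\{1,S(x)/S(r_0)\}$. By Remark~\ref{rem:meter}, every model satisfying Assumption~\ref{ass} therefore obeys
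\[
\M_0(\mu)\leq\M(\mu)\leq2\,\M_0(\mu).
\]
So a target that satisfies \eqref{eq:linear} becomes super-attainable when its tail probabilities are halved.

\begin{example}
The factor $2$ cannot be lowered. Let $R_t=r_0+t$ until a default occurs at rate $q>0$, so that $S(x)=e^{qx}$ for $x>0$. Take $\mu=e^{-q}\delta_{r_0+1}+(1-e^{-q})\delta_{r_0/2}$. The function $\varphi=\max\{S,S(r_0)\}\ind_{(0,\infty)}$ is non-decreasing and superharmonic, so $\M(\mu)\geq2-e^{-q}$ by \eqref{eq:alltests}. On the other hand, $\M_0(\mu)\leq1+e^{-qr_0/2}$. The ratio tends to $2$ as $q\to\infty$.
\end{example}

\section{Conclusion}\label{sec:conc}

For Markov prices without upward jumps that satisfy Assumption~\ref{ass}, one optimal stopping problem for the ladder process governs the distribution builder. Its value at zero decides whether a target is super-attainable. Its value at the other levels determines the revenue law of a sale that is fastest for all price-dependent running costs. For L\'evy risk processes, the problem is posed for an explicit subordinator, and for the Cram\'er--Lundberg model it reduces to one integral equation.

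The two converse results mark the limits of this description. The linear budget is valid only for continuous paths. Among L\'evy processes that are neither monotone nor compound Poisson, fastest sales always exist only in the absence of upward jumps. We have not obtained a budget meter for prices that jump in both directions, and Theorem~\ref{thm:sharp} shows that the present method cannot provide one.

\appendix

\section{Proof of Lemma \ref{lem:approx}}\label{app:approx}

\begin{proof}
Write $\pi_n=\{z_1,\dots,z_l\}$. Let $Q_{ij}$ be the probability, under $\P_{z_i}$, that $R$ visits $\pi_n\setminus\{z_i\}$ and does so first at $z_j$. Then $Q$ is the sub-stochastic transition matrix of the successive distinct points of $\pi_n$ visited by $R$. This chain makes finitely many steps, because $R$ crosses each interval finitely often. So $Q^r\to0$, the matrix $\Lambda:=\sum_{r\geq0}Q^r$ is finite, and
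\[
\Lambda_{ij}=\Lambda_{jj}\,\P_{z_i}(H_{z_j}<\infty)=\Lambda_{jj}\,\frac{h_{z_j}(z_i)}{S(z_j)}.
\]
Since $f$ is superharmonic, $\beta_i:=f(z_i)-\sum_jQ_{ij}f(z_j)\geq0$. Moreover, $f(z_i)=\sum_j\Lambda_{ij}\beta_j$. With $\kappa_n(\{z_j\}):=\Lambda_{jj}\beta_j/S(z_j)$, we therefore have $f_n=f$ on $\pi_n$.

Let $H:=\min_jH_{z_j}$. By \eqref{eq:last},
\[
f_n(x)=\E_x[f_n(R_H)]=\E_x[f(R_H)]\leq f(x).
\]
For $0<x\leq z\in\pi_n$, superharmonicity of $f_n$ gives $f_n(x)\geq f(z)S(x)/S(z)$. Right-continuity of $f$ and $S$ now yields $f_n(x)\to f(x)$. The last statement of the lemma follows from Fatou's lemma:
\[
\eta(f)\leq\liminf_n\eta(f_n)\leq\liminf_n\nu(f_n)\leq\nu(f).\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:stable}}\label{app:stable}

\begin{proof}
Write $T_n:=T^{b_n}$ and $T:=T^b$. All statements below hold almost surely. By (A1), $t\mapsto b(A_t)$ is right-continuous. Hence $R_T\geq b(A_T)$ on $\{T<\infty\}$, and likewise for each $T_n$.

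\medskip\noindent\emph{Step 1: $\limsup_nT_n\leq T$.} Since $T_n\leq\tau_0$, we may assume that $T<\tau_0$. By Lemma~\ref{lem:V}(i) and the strong Markov property, there are times $s>T$ arbitrarily close to $T$ with $R_s>R_T\geq b(A_T)$. Fix such an $s$.

If $A_s<A_T$, choose a continuity point $a$ of $b$ strictly between these two values. If $A_s=A_T$, put $a:=A_T$. Applying (A2) to the point $1$ and to the countably many discontinuities of $b$, we see that $a$ is again a continuity point in $(0,1)$. In both cases,
\[
b_n(A_s)\leq b_n(a)\longrightarrow b(a)\leq b(A_T)<R_s .
\]
So $T_n\leq s$ for all large $n$.

\medskip\noindent\emph{Step 2: $T_*:=\liminf_nT_n\geq T$.} The stopping times $\inf_{k\geq n}T_k$ increase to $T_*$. By quasi-left-continuity, on $\{T_*<\infty\}$,
\begin{equation}\label{eq:alt}
T_n\geq T_*\text{ for all large }n,\qquad\text{or}\qquad R\text{ is continuous at }T_* .
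\end{equation}
Along a subsequence with $T_n\to T_*<\infty$, we thus have $R_{T_n}\to R_{T_*}$. By (A1), we also have $\liminf A_{T_n}\geq A_{T_*}$ along it. For each continuity point $a\in(0,A_{T_*})$ of $b$, it follows that $R_{T_*}\geq\lim b_n(a)=b(a)$. Since $b$ is left-continuous and $b(0)=0$, we conclude that $R_{T_*}\geq b(A_{T_*})$. Hence $T\leq T_*$.

\medskip\noindent\emph{Step 3: conclusion.} We have shown that $T_n\to T$. Then $R_{T_n}\to R_T$, by \eqref{eq:alt} on $\{T<\infty\}$ and by Assumption~\ref{ass}(c) on $\{T=\infty\}$.

Let $m\in(0,\rho)$, and consider a path that avoids $m$ on $[T,\infty)$. It also avoids $m$ on $[T_n,\infty)$ for all large $n$. This is clear in the first case of \eqref{eq:alt}. In the second case, and if $T=\infty$, it holds because $R_t\to R_T\neq m$ as $t\uparrow T$. The stated inequality now follows from \eqref{eq:last} and Fatou's lemma. For $m=0$ it is trivial.
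\end{proof}

\begin{thebibliography}{99}

\bibitem{AA10} S.~Asmussen and H.~Albrecher, \emph{Ruin Probabilities}, 2nd ed., World Scientific, 2010.

\bibitem{AY79} J.~Az\'ema and M.~Yor, \emph{Une solution simple au probl\`eme de Skorokhod}, in S\'eminaire de Probabilit\'es XIII, Lecture Notes in Math. 721, Springer, 1979, pp.~90--115.

\bibitem{BL92} J.~Bertoin and Y.~Le Jan, \emph{Representation of measures by balayage from a regular recurrent point}, Ann. Probab., 20 (1992), pp.~538--548.

\bibitem{CS26} P.~Carr and S.~Sturm, \emph{When to sell an asset? -- A distribution builder approach}, arXiv:2608.18783, 2026.

\bibitem{CW76} R.~V. Chacon and J.~B. Walsh, \emph{One-dimensional potential embedding}, in S\'eminaire de Probabilit\'es X, Lecture Notes in Math. 511, Springer, 1976, pp.~19--23.

\bibitem{CV72} R.~W. Cottle and A.~F. Veinott, Jr., \emph{Polyhedral sets having a least element}, Math. Programming, 3 (1972), pp.~238--249.

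\bibitem{COT19} A.~M.~G. Cox, J.~Ob\l\'oj, and N.~Touzi, \emph{The Root solution to the multi-marginal embedding problem: an optimal stopping and time-reversal approach}, Probab. Theory Related Fields, 173 (2019), pp.~211--259.

\bibitem{DGPR19} L.~D\"oring, L.~Gonon, D.~J. Pr\"omel, and O.~Reichmann, \emph{On Skorokhod embeddings and Poisson equations}, Ann. Appl. Probab., 29 (2019), pp.~2302--2337.

\bibitem{GOZ21} P.~Gassiat, H.~Oberhauser, and C.~Z. Zou, \emph{A free boundary characterisation of the Root barrier for Markov processes}, Probab. Theory Related Fields, 180 (2021), pp.~33--69.

\bibitem{Git79} J.~C. Gittins, \emph{Bandit processes and dynamic allocation indices}, J. Roy. Statist. Soc. Ser. B, 41 (1979), pp.~148--177.

\bibitem{HHOZ19} X.~D. He, S.~Hu, J.~Ob\l\'oj, and X.~Y. Zhou, \emph{Two explicit Skorokhod embeddings for simple symmetric random walk}, Stochastic Process. Appl., 129 (2019), pp.~3431--3445.

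\bibitem{HHZ18} V.~Henderson, D.~Hobson, and M.~Zeng, \emph{Optimal stopping and the sufficiency of randomized threshold strategies}, Electron. Commun. Probab., 23 (2018).

\bibitem{JS26} S.~Jin and S.~Sturm, \emph{Optimal selling of defaultable assets using the distribution builder}, arXiv:2608.21716, 2026.

\bibitem{Kyp14} A.~E. Kyprianou, \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed., Springer, 2014.

\bibitem{LMS18} M.~Liero, A.~Mielke, and G.~Savar\'e, \emph{Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures}, Invent. Math., 211 (2018), pp.~969--1117.

\bibitem{Mei83} I.~Meilijson, \emph{On the Az\'ema--Yor stopping time}, in S\'eminaire de Probabilit\'es XVII, Lecture Notes in Math. 986, Springer, 1983, pp.~225--226.

\bibitem{Nob20} K.~Noba, \emph{Generalized scale functions of standard processes with no positive jumps}, Electron. Commun. Probab., 25 (2020).

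\bibitem{Obl04} J.~Ob\l\'oj, \emph{The Skorokhod embedding problem and its offspring}, Probab. Surv., 1 (2004), pp.~321--390.

\bibitem{OP09} J.~Ob\l\'oj and M.~Pistorius, \emph{On an explicit Skorokhod embedding for spectrally negative L\'evy processes}, J. Theoret. Probab., 22 (2009), pp.~418--440.

\bibitem{Ros71} H.~Rost, \emph{The stopping distributions of a Markov process}, Invent. Math., 14 (1971), pp.~1--16.

\bibitem{SGB00} W.~F. Sharpe, D.~G. Goldstein, and P.~W. Blythe, \emph{The distribution builder: a tool for inferring investor preferences}, preprint, 2000.

\bibitem{XZ13} Z.~Q. Xu and X.~Y. Zhou, \emph{Optimal stopping under probability distortion}, Ann. Appl. Probab., 23 (2013), pp.~251--282.

\end{thebibliography}

\end{document}
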